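\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}{\hat{t}_{n}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}

\title{An Elementary Proof of the Efficiency of ERM in Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
El Hanchi, Maddison, and Erdogdu gave asymptotic and non-asymptotic bounds on the excess risk of empirical risk minimization (ERM) with square loss over a union of linear classes. We give short, self-contained proofs of both results. A comparison with the oracle's least squares fit yields the asymptotic lower bound with no localization. A leave-one-out martingale replaces the Talagrand--Bousquet inequality, and one application of Markov's inequality then controls all the remaining non-asymptotic terms. Both statements need an amendment, as we show by counterexamples: the asymptotic upper bound must account for limits of near-optimal feature maps, and the sample size condition is missing two squares and a positive part. With these amendments we obtain every conclusion, with the printed constants or better ones. The same argument removes a factor of two from the asymptotic upper bound.
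\end{abstract}

\section{Introduction}

A learner that chooses its features from data searches a much larger class than an oracle that is handed the best features. How much does this search cost? For regression with square loss, El Hanchi, Maddison, and Erdogdu \cite{EME24} showed that the cost fades as the sample grows, because ERM discards poor feature maps and pays only for the complexity of the good ones. Their two main results make this precise. Their Theorem~3 bounds the limiting quantiles of the excess risk from both sides, and their Theorem~4 is a finite-sample upper bound.

In this paper we prove both results by a simpler route. Apart from the standard rules for weak convergence, we use one deterministic comparison and the inequality $e^{-x}\le 1-x+x^2/2$ for $x\ge0$. No concentration theorem for empirical processes, and no lemma of \cite{EME24}, is invoked.

Neither theorem is true exactly as printed, so we say at the outset what is proved. In Theorem~3 of \cite{EME24}, we prove the consistency claim and the lower bound as stated. In the upper bound, the supremum over optimal feature maps becomes the limit of the suprema over near-optimal ones. The original proof arrives at this same limit and then identifies the two quantities, which can differ. In Theorem~4 of \cite{EME24}, we prove the conclusions as stated, after restoring to the sample size condition the squares and the positive part that the original proof also requires.

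\textbf{Formal setup.} Let $(X,Y)$ be a random pair with $\E[Y^2]<\infty$. Let $(\phi_t)_{t\in\T}$ be $\R^d$-valued feature maps for which $\Sigma(t):=\E[\phi_t(X)\phi_t(X)^T]$ is finite and invertible. Given i.i.d.\ copies $(X_i,Y_i)_{i=1}^n$, the risk and the empirical risk are
\[
R(t,w):=\frac12\E\big[(\langle w,\phi_t(X)\rangle-Y)^2\big],\qquad
R_n(t,w):=\frac1{2n}\sum_{i=1}^n(\langle w,\phi_t(X_i)\rangle-Y_i)^2 .
\]
Write $w_*(t)$ for the minimizer of $R(t,\cdot)$, and set
\[
R_*:=\inf_{t,w}R(t,w),\qquad \gamma(t):=R(t,w_*(t))-R_*,\qquad \T_*:=\{t\in\T\mid\gamma(t)=0\}.
\]
We assume that $\T_*\neq\varnothing$ and fix any $t_*\in\T_*$. The object of study is $\cE_n:=R(\tn,\hat w_n)-R_*$, where $(\tn,\hat w_n)$ is any measurable minimizer of $R_n$. As in \cite{EME24}, $\T$ is taken to be countable, so that suprema are measurable.

\textbf{Related work.} The only earlier proofs of these results that we know are those of \cite{EME24}. They combine a quadratic expansion of the risk with Bousquet's form \cite{Bou02} of Talagrand's inequality \cite{Tal96} and with the iterative localization of Koltchinskii \cite{Kol06}. We keep the quadratic expansion, the use of sublevel sets of $\gamma$ in the asymptotic upper bound, and the induction over Koltchinskii's sets, which are part of the statement.

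That lower tails of nonnegative quantities are easy to control is a familiar theme in least squares regression \cite{Men15,Oli16}. Our Lemma~\ref{lem:tail} is not new as an inequality: for bounded functions it follows from \cite[Theorem~14]{Mau12}, which is proved by the entropy method. The direct proof we give joins the leave-one-out martingale of Yurinskii \cite{Yur74} to the exponential estimate of Maurer \cite{Mau03}. Finally, limit points of a model are known to matter for likelihood ratios under loss of identifiability \cite{LS03}, and Example~\ref{ex:limit} shows a similar effect.

\textbf{Challenges.} Three steps make the original argument long or deep. First, the asymptotic lower bound needs a localization argument of its own. We avoid it by noting that a suboptimal map can be selected only if it overfits at least as much as $t_*$ does. Second, the sample covariance matrices are controlled with Bousquet's inequality. We use only that their smallest eigenvalue is an infimum of sums of nonnegative terms. Third, $k$ rounds of localization are run on $k+2$ separate Markov events. We put all of these into one random variable, which also improves a constant.

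\textbf{Organization.} Section~\ref{sec:background} recalls the statements of \cite{EME24}, and Section~\ref{sec:main} gives ours. Section~\ref{sec:case} contains the counterexamples, on which no proof depends. Appendices~\ref{app:main}--\ref{app:nonasymp} contain the complete proofs of the two theorems, and Appendix~\ref{app:cor} removes the factor of two.

\section{Background}
\label{sec:background}

Let $\psi_t:=\Sigma^{-1/2}(t)\phi_t$ be the whitened features, and define
\[
C_n(t):=\frac1n\sum_{i=1}^n\psi_t(X_i)\psi_t(X_i)^T,\qquad
Z_n(t):=\sqrt n\,\Sigma^{-1/2}(t)\nabla_wR_n(t,w_*(t)).
\]
The results of \cite{EME24} are phrased in terms of three processes,
\begin{gather*}
\Lambda_n(t):=\sqrt n\,\lambda_{\max}(I-C_n(t)),\qquad G_n(t):=\|Z_n(t)\|_2,\\
\Delta_n(t):=\sqrt n\left(1-\frac{R_n(t,w_*(t))-R_n(t_*,w_*(t_*))}{\gamma(t)}\right)\quad (t\notin\T_*).
\end{gather*}
We follow the convention of that paper, by which $\Lambda_n$ and $G_n$ stand for the underlying empirical processes indexed by $t$ and a unit vector. Thus the three processes are \emph{Glivenko--Cantelli} if
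\begin{equation}
\label{eq:gc}
\sup_{t\in\T}\|C_n(t)-I\|_{\mathrm{op}},\qquad n^{-1/2}\sup_{t\notin\T_*}|\Delta_n(t)|,\qquad n^{-1/2}\sup_{t\in\T}G_n(t)
\end{equation}
tend to zero in probability. Suprema over the empty set are read as zero. The process $G_n$ is \emph{Donsker} if $Z_n$ converges weakly in $\ell^\infty(\T;\R^d)$ to a tight centered Gaussian process $Z$ with the same covariance. In that case put
\[
Z^-:=\inf_{s\in\T_*}\|Z(s)\|_2^2,\qquad Z^+:=\sup_{s\in\T_*}\|Z(s)\|_2^2 .
\]
Let $Q_V(p):=\inf\{x\mid\Prob(V\le x)\ge p\}$. Under these assumptions, Theorem~3 of \cite{EME24} asserts that $\gamma(\tn)\to0$ in probability and that the limit points of $nQ_{\cE_n}(1-\delta)$ lie between $\frac12Q_{Z^-}(1-\delta)$ and $Q_{Z^+}(1-\delta)$.

For the finite-sample result, let\footnote{In \cite{EME24} the supremum defining $L$ also runs over convex combinations of the functions $\langle v,\psi_t\rangle^2$. By convexity of the square, its value is the same.}
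\[
L:=\sup_{t\in\T,\ \|v\|_2=1}\E\big[(\langle v,\psi_t(X)\rangle^2-1)^2\big].
\]
Given $n$, $\delta\in(0,1)$, and an integer $k\ge1$, define deterministic sets by $\cS_0:=\T$ and
\begin{equation}
\label{eq:sets}
\cS_{j+1}:=\Big\{t\in\T\ \Big|\ \gamma(t)\le\frac{4k}{n\delta}\,\E\Big[\sup_{s\in\cS_j}G_n^2(s)\Big]\Big\}.
\end{equation}
The set $\cS_k$ is called $F^k_{n,\delta/2k}(\T)$ in \cite{EME24}. Theorem~4 there asserts the conclusion of our Theorem~\ref{thm:nonasymp} under the condition
\begin{equation}
\label{eq:printed}
n\ge64\E\Big[\sup_{t\in\T}\Lambda_n(t)\Big]+(128L+11)\log(6/\delta)+6\delta^{-2}\E\Big[\sup_{t\notin\T_*}\Delta_n(t)\Big].
\end{equation}

\section{Main Results}
\label{sec:main}

\subsection{Asymptotic result}

The upper bound is governed by the decreasing limit
\[
\bar Z^+:=\lim_{\eps\downarrow0}Z^+_\eps,\qquad\text{where}\quad Z^+_\eps:=\sup_{\gamma(s)\le\eps}\|Z(s)\|_2^2 .
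\]

\begin{theorem}
\label{thm:asymp}
If $\Lambda_n$, $\Delta_n$, and $G_n$ are Glivenko--Cantelli, then $\gamma(\tn)\to0$ in probability. If $G_n$ is also Donsker, then for every $\delta\in(0,1)$,
\[
\tfrac12Q_{Z^-}(1-\delta)\le\liminf_{n\to\infty}nQ_{\cE_n}(1-\delta)\le\limsup_{n\to\infty}nQ_{\cE_n}(1-\delta)\le Q_{\bar Z^+}(1-\delta).
\]
\end{theorem}

The proof is in Appendix~\ref{app:asymp}.

\begin{remark}
Appendix~D of \cite{EME24} passes from $\bar Z^+$ to $Z^+$ on the ground that the sets $\{\gamma\le\eps\}$ decrease to $\T_*$. Whenever that step is valid, Theorem~\ref{thm:asymp} is the printed theorem. It is valid when $\T$ is finite. More generally, put $\rho(s,t)^2:=\E\|Z(s)-Z(t)\|_2^2$ and suppose that $\sup_{\gamma(t)\le\eps}\rho(t,\T_*)\to0$ as $\eps\downarrow0$. Then $\bar Z^+=Z^+$ almost surely, because almost all paths of a tight Gaussian process are uniformly $\rho$-continuous \cite[Example~1.5.10]{VW96}.
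\end{remark}

The two sides of Theorem~\ref{thm:asymp} differ by a factor of two even when $\bar Z^+=Z^-$. This factor is removed in \cite{EME24} for finite $\T$. A few more lines, given in Appendix~\ref{app:cor}, remove it in general.

\begin{corollary}
\label{cor:sharp}
Under all the assumptions of Theorem~\ref{thm:asymp}, $n\gamma(\tn)\to0$ in probability, and the upper bound improves to $\frac12Q_{\bar Z^+}(1-\delta)$. In particular, if $\T_*=\{t_*\}$ and $\bar Z^+=Z^+$, then $n\cE_n$ converges in distribution to $\frac12\|Z(t_*)\|_2^2$.
\end{corollary}

\subsection{Non-asymptotic result}

The following lemma takes the place of Bousquet's inequality. It is proved in Appendix~\ref{app:tail}.

\begin{lemma}
\label{lem:tail}
Let $\mathcal F$ be a nonempty countable class of nonnegative measurable functions, and let $K\in(0,\infty)$ satisfy $\E[f^2(X)]\le K$ for all $f\in\mathcal F$. Let $S:=\inf_{f\in\mathcal F}\sum_{i=1}^nf(X_i)$. Then for all $x>0$,
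\[
\Prob\big(S\le\E[S]-\sqrt{2nKx}\big)\le e^{-x}.
\]
\end{lemma}

To state the theorem, write $x_+:=\max\{x,0\}$ and
\[
\alpha_n:=\E\Big[\sup_{t\in\T}\Lambda_n(t)\Big],\qquad \beta_n:=\E\Big[\sup_{t\notin\T_*}\Delta_n(t)_+\Big].
\]

\begin{theorem}
\label{thm:nonasymp}
Let $\delta\in(0,1)$ and let $k\ge1$ be an integer. If
\begin{equation}
\label{eq:size}
n\ge\max\big\{64\alpha_n^2+9(L+1)\log(6/\delta),\ 6\delta^{-2}\beta_n^2\big\},
\end{equation}
then with probability at least $1-\delta$,
\[
\tn\in\cS_k\qquad\text{and}\qquad\cE_n\le\frac{24}{n\delta}\,\E\Big[\sup_{s\in\cS_k}G_n^2(s)\Big].
\]
\end{theorem}

The proof is in Appendix~\ref{app:nonasymp}. Once the two expectations in \eqref{eq:printed} are read as $\alpha_n^2$ and $\beta_n^2$, that condition implies \eqref{eq:size}, since $9(L+1)\le128L+11$. So nothing is lost by using the elementary lemma. The separate Markov bound on $\Delta_n$ in \cite[Appendix~F]{EME24} needs $n\ge144\delta^{-2}\beta_n^2$, whereas our single Markov bound reaches the printed constant $6$.

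\section{Case study: Why the amendments are needed}
\label{sec:case}

When $X$ takes finitely many values, we write $e_j$ for the indicator of $\{X=j\}$ and $N_j$ for the number of samples with $X_i=j$.

\begin{example}[$\bar Z^+$ cannot be replaced by $Z^+$]
\label{ex:limit}
Let $X$ be uniform on $\{1,2,3,4\}$, let $\xi\sim\mathcal N(0,1)$ be independent of $X$, and let $Y:=e_1+\xi(e_3+e_4)$. Take $\T:=\{0\}\cup\{\pm1/m\mid m\ge1\}$ and
\[
\phi_0:=(e_1,e_2),\qquad\phi_t:=(e_1+te_2,\ e_3+te_4)\quad(t\ne0).
\]
Then $\Sigma(t)=(1+t^2)I/4$, the best predictor in class $t$ is $(e_1+te_2)/(1+t^2)$, and $\gamma(t)=t^2/(8(1+t^2))$. Hence $\T_*=\{0\}$. The process $\Delta_n$ is indexed by the normalized loss differences $4(t^2e_1+e_2)/(1+t^2)$. These functions, and those indexing $\Lambda_n$ and $G_n$, form a bounded subset of the span of $e_1,\dots,e_4,Ye_3,Ye_4$. All the assumptions of Theorem~\ref{thm:asymp} therefore follow from the finite-dimensional law of large numbers and central limit theorem. Since $Z_n(0)=0$, we have $Z^+=0$, and the printed bound would give $nQ_{\cE_n}(1-\delta)\to0$.

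Let $V_j:=\sum_{i:X_i=j}Y_i$. Suppose that all $N_j$ are positive, which has probability tending to one.\footnote{To make ERM exist almost surely for every $n$, add the two suboptimal maps $(e_1+e_4,e_3)$ and $(e_1+e_3,e_4)$. One of them fits all the observed cell means if $N_3N_4=0$. If $N_3N_4>0=N_1N_2$, the argument in the text applies with the first term of the display removed. By consistency, the added maps do not affect the limit.} For $t\ne0$,
\[
2n\Big[\min_wR_n(t,w)-\min_wR_n(0,w)\Big]=\frac{t^2N_1N_2}{N_1+t^2N_2}-\frac{(V_3+tV_4)^2}{N_3+t^2N_4}.
\]
The right-hand side is smooth in $t\in\R$. At $t=0$, almost surely, its value $-V_3^2/N_3$ is negative and its derivative $-2V_3V_4/N_3$ is nonzero. As $\T$ accumulates only at $0$, and does so from both sides, an empirical risk minimizer exists and $\tn\neq0$. Its prediction at $X=3$ is $\hat y:=(V_3+\tn V_4)/(N_3+\tn^2N_4)$, and $\cE_n\ge\hat y^2/8$. Consistency gives $\tn\to0$ in probability, so $\sqrt n\,\hat y$ converges in distribution to $\mathcal N(0,4)$. Thus for every $\delta\in(0,1)$,
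\[
\liminf_{n\to\infty}nQ_{\cE_n}(1-\delta)\ge\tfrac12Q_{\chi_1^2}(1-\delta)>0 .
\]
\end{example}

\begin{example}[The first term of \eqref{eq:printed} needs a square]
Take a single feature map with $\phi(X)\sim\mathcal N(0,I_d)$ and $d>n$, and let $Y=0$. Then $L=2$ and $\Lambda_n=\sqrt n$, so \eqref{eq:printed} holds for large $n$. Since $G_n=0$, the conclusion would be $\cE_n=0$. However, any nonzero $w$ orthogonal to all the $\phi(X_i)$ minimizes $R_n$ and has positive excess risk.
\end{example}

\begin{example}[The last term of \eqref{eq:printed} needs a square and a positive part]
Let $X$ be uniform on $\T:=\{1,2\}$, let $\phi_t:=e_t$, and for a given $n$ let $Y:=(1+n^{-1/2})^{1/2}e_1+e_2$. Then $\T_*=\{1\}$, $L=1$, $\alpha_n\le1$, and $G_n=0$, so $\cS_k=\{1\}$. Since $\gamma(2)=n^{-1/2}/4$, the variable $\Delta_n(2)$ has mean zero and variance $O(n)$. If either the square or the positive part is omitted, the last term of the condition is $O(\sqrt n)$, and the condition holds for $\delta=1/4$ and large $n$. Yet $\tn=2$ whenever $N_2-N_1>N_1/\sqrt n$. The probability of this event tends to $\Prob(\mathcal N(0,1)>1/2)>1/4$.
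\end{example}

\section{Conclusion}

The efficiency of ERM over a union of linear classes rests on two elementary facts. A suboptimal feature map is selected only when its overfitting pays for its suboptimality, and an infimum of nonnegative sums has a sub-Gaussian lower tail. The comparison with the oracle also needs near-optimal feature maps to behave like optimal ones. By Example~\ref{ex:limit}, uniqueness of the optimal map does not ensure this. Like \cite{EME24}, our theorems leave the expected suprema to be estimated in each application, and we have not tried to weaken the assumption on the ratio process $\Delta_n$.

\begin{thebibliography}{EME24}

\bibitem[Bou02]{Bou02} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique}, 334(6):495--500, 2002.

\bibitem[EME24]{EME24} A.~El Hanchi, C.~J.~Maddison, and M.~A.~Erdogdu. On the efficiency of ERM in feature learning. \emph{Advances in Neural Information Processing Systems}, 37, 2024. arXiv:2411.12029.

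\bibitem[Kol06]{Kol06} V.~Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. \emph{Annals of Statistics}, 34(6):2593--2656, 2006.

\bibitem[LS03]{LS03} X.~Liu and Y.~Shao. Asymptotics for likelihood ratio tests under loss of identifiability. \emph{Annals of Statistics}, 31(3):807--832, 2003.

\bibitem[Mau03]{Mau03} A.~Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{Journal of Inequalities in Pure and Applied Mathematics}, 4(1), Article~15, 2003.

\bibitem[Mau12]{Mau12} A.~Maurer. Thermodynamics and concentration. \emph{Bernoulli}, 18(2):434--454, 2012.

\bibitem[Men15]{Men15} S.~Mendelson. Learning without concentration. \emph{Journal of the ACM}, 62(3), Article~21, 2015.

\bibitem[Oli16]{Oli16} R.~I.~Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields}, 166:1175--1194, 2016.

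\bibitem[Tal96]{Tal96} M.~Talagrand. New concentration inequalities in product spaces. \emph{Inventiones Mathematicae}, 126:505--563, 1996.

\bibitem[VW96]{VW96} A.~W.~van der Vaart and J.~A.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Yur74]{Yur74} V.~V.~Yurinskii. Exponential bounds for large deviations. \emph{Theory of Probability and Its Applications}, 19(1):154--155, 1974.

\end{thebibliography}

\appendix

\section{Main Lemma}
\label{app:main}

Define
\[
a_n:=\inf_{t\in\T}\lambda_{\min}(C_n(t)),\qquad A_n:=\sup_{t\in\T}\lambda_{\max}(C_n(t)),\qquad b_n:=1-n^{-1/2}\sup_{t\notin\T_*}\Delta_n(t)_+ .
\]
The two upper bounds below are essentially those of \cite[Appendix~C]{EME24}. There, ERM is compared with the population minimizer in class $t_*$. Comparing it with the least squares fit in that class also gives a lower bound that does not involve $\tn$.

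\begin{lemma}
\label{lem:main}
If $a_n>0$ and $b_n>0$, then
\[
2n\gamma(\tn)\le\frac{G_n^2(\tn)}{a_nb_n}\qquad\text{and}\qquad
\frac{\inf_{s\in\T_*}G_n^2(s)}{A_n^2}\le2n\big(\cE_n-\gamma(\tn)\big)\le\frac{G_n^2(\tn)}{a_n^2}.
\]
\end{lemma}

\begin{proof}
Let $q(t):=Z_n(t)^TC_n^{-1}(t)Z_n(t)$, so that $G_n^2/A_n\le q\le G_n^2/a_n$. The quadratic $R_n(t,\cdot)$ is minimized at $w_*(t)-n^{-1/2}\Sigma^{-1/2}(t)C_n^{-1}(t)Z_n(t)$, where its value is $R_n(t,w_*(t))-q(t)/(2n)$. Hence
\begin{equation}
\label{eq:within}
2n\big(\cE_n-\gamma(\tn)\big)=\|C_n^{-1}(\tn)Z_n(\tn)\|_2^2\in\big[q(\tn)/A_n,\ q(\tn)/a_n\big].
\end{equation}
If $\tn\notin\T_*$, the definition of $b_n$ and the optimality of $\tn$ give
\begin{equation}
\label{eq:compare}
0\le2nb_n\gamma(\tn)\le2n\big[R_n(\tn,w_*(\tn))-R_n(t_*,w_*(t_*))\big]\le q(\tn)-q(t_*).
\end{equation}
Thus $2nb_n\gamma(\tn)\le q(\tn)$ and $q(\tn)\ge\inf_{\T_*}q$, and both inequalities are trivial if $\tn\in\T_*$. The former gives the first claim. The latter, with \eqref{eq:within}, gives the second.
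\end{proof}

\section{Proof of Theorem \ref{thm:asymp}}
\label{app:asymp}

\textbf{Consistency.} By \eqref{eq:gc}, $a_n$, $A_n$, and $b_n$ tend to $1$ in probability. So Lemma~\ref{lem:main} applies with probability tending to one, and bounds $\gamma(\tn)$ by $\sup_\T G_n^2/(2na_nb_n)$, which tends to zero in probability.

\textbf{Asymptotic quantiles.} Fix $\eps>0$. By Lemma~\ref{lem:main} and consistency, with probability tending to one,
\[
\frac1{2A_n^2}\inf_{s\in\T_*}G_n^2(s)\le n\cE_n\le\frac12\Big(\frac1{a_nb_n}+\frac1{a_n^2}\Big)\sup_{\gamma(s)\le\eps}G_n^2(s).
\]
The infimum and the supremum are squares of $1$-Lipschitz functions of $Z_n$. By the continuous mapping theorem and Slutsky's lemma, the two sides converge in distribution to $Z^-/2$ and $Z_\eps^+$. Applying the portmanteau theorem and then letting $\eps\downarrow0$, we get for every $x$
\[
\limsup_{n\to\infty}\Prob(n\cE_n\le x)\le\Prob(Z^-/2\le x),\qquad
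\liminf_{n\to\infty}\Prob(n\cE_n<x)\ge\Prob(\bar Z^+<x).
\]
The first bound is less than $1-\delta$ when $x<\frac12Q_{Z^-}(1-\delta)$. The second exceeds $1-\delta$ when $x>Q_{\bar Z^+}(1-\delta)$, because the support of $\bar Z^+$ is an interval. The two quantile bounds follow.

To check the claim about the support, let $Z'$ be an independent copy of $Z$. Since $Z\cos\theta+Z'\sin\theta$ has the law of $Z$, any two points $z,z'$ in the support of $Z$ are joined within it by the arc $z\cos\theta+z'\sin\theta$. This support is therefore connected, and $\bar Z^+$ is the square of a $1$-Lipschitz function of $Z$. \qed

\section{Proof of Lemma \ref{lem:tail}}
\label{app:tail}

Let $S_i:=\inf_f\sum_{j\ne i}f(X_j)$, and let $\E_i$ denote expectation given $X_1,\dots,X_i$. Fix $(X_j)_{j\neq i}$ and take $f$ within $\eta$ of the infimum defining $S_i$. Then $0\le S-S_i\le f(X_i)+\eta$, and $f$ does not depend on $X_i$. Letting $\eta\downarrow0$ gives $\E[(S-S_i)^2\mid(X_j)_{j\ne i}]\le K$.

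By Jensen's inequality, $U_i:=\E_i[S-S_i]\ge0$ satisfies $\E_{i-1}[U_i^2]\le K$. Also $\E_i[S_i]=\E_{i-1}[S_i]$, so that $S-\E[S]=\sum_{i=1}^n(U_i-\E_{i-1}[U_i])$. For $\theta>0$,
\[
\E_{i-1}\big[e^{-\theta U_i}\big]\le1-\theta\E_{i-1}[U_i]+\theta^2K/2\le\exp\big(-\theta\E_{i-1}[U_i]+\theta^2K/2\big).
\]
Conditioning successively yields $\E[e^{\theta(\E[S]-S)}]\le e^{n\theta^2K/2}$. The Chernoff bound with $\theta=\sqrt{2x/(nK)}$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:nonasymp}}
\label{app:nonasymp}

Apply Lemma~\ref{lem:tail} to the functions $\langle v,\psi_t\rangle^2$, with $t\in\T$ and $v$ in a countable dense subset of the unit sphere. Here $S=na_n$, $\E[S]=n-\sqrt n\,\alpha_n$, and $K=L+1$. With $x:=\log(6/\delta)$, we obtain with probability at least $1-\delta/6$
\[
\sqrt n\,(1-a_n)\le\alpha_n+\sqrt{2Kx}\le\big(\tfrac1{64}+\tfrac29\big)^{1/2}\big(64\alpha_n^2+9Kx\big)^{1/2}\le\tfrac12\sqrt n,
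\]
by the Cauchy--Schwarz inequality and \eqref{eq:size}. That is, $a_n\ge1/2$.

Next let $M_j:=\sup_{s\in\cS_j}G_n^2(s)$ and $m_j:=\E[M_j]$, and consider the nonnegative variable
\[
W:=(1-b_n)+\frac{\delta}{4k}\sum_{j=0}^{k-1}\frac{M_j}{m_j}+\frac\delta8\cdot\frac{M_k}{m_k}.
\]
Terms with $m_j\in\{0,\infty\}$ are omitted, as the bounds on $M_j$ used below then hold almost surely. By \eqref{eq:size}, $\E[1-b_n]=\beta_n/\sqrt n\le\delta/\sqrt6$, so
\[
\Prob(W\ge1)\le\E[W]\le\delta\big(\tfrac1{\sqrt6}+\tfrac14+\tfrac18\big)<\tfrac56\delta .
\]

With probability at least $1-\delta$ we therefore have both $a_n\ge1/2$ and $W<1$. The latter gives $0<b_n\le1$, $M_j/b_n\le4km_j/\delta$ for $j<k$, and $M_k/b_n\le8m_k/\delta$. Lemma~\ref{lem:main} now gives
\[
n\gamma(\tn)\le G_n^2(\tn)/b_n,\qquad n\cE_n\le3G_n^2(\tn)/b_n .
\]
If $\tn\in\cS_j$ with $j<k$, the first inequality yields $n\gamma(\tn)\le4km_j/\delta$, which by \eqref{eq:sets} means $\tn\in\cS_{j+1}$. Since $\tn\in\cS_0$, we conclude that $\tn\in\cS_k$. The second inequality then yields $n\cE_n\le3M_k/b_n\le24m_k/\delta$. \qed

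\section{Proof of Corollary \ref{cor:sharp}}
\label{app:cor}

For $\eps>0$ let $\mathcal U_\eps:=\{t_*\}\cup\{s\mid0<\gamma(s)\le\eps\}$ and $H_\eps(z):=\sup_{s\in\mathcal U_\eps}\|z(s)\|_2^2$, and let $H_0:=\lim_{\eps\downarrow0}H_\eps$. Each of these maps is the square of a $1$-Lipschitz function on $\ell^\infty(\T;\R^d)$.

Fix $\eps>0$. With probability tending to one, $a_n>0$, $\sup_{t\notin\T_*}|\Delta_n(t)|<\sqrt n$, and $\gamma(\tn)\le\eps$. On this event, if $\tn\notin\T_*$, we compare $\tn$ with any $s\in\mathcal U_\eta$ in the last step of \eqref{eq:compare} and find
\[
2nb_n\gamma(\tn)\le q(\tn)-q(s)+4n\eta .
\]
Optimizing over $s$ and letting $\eta\downarrow0$ gives
\[
2nb_n\gamma(\tn)\le H_\eps(Z_n)/a_n-H_0(Z_n)/A_n .
\]
The right-hand side is nonnegative, so this also holds if $\tn\in\T_*$. It converges in distribution to $H_\eps(Z)-H_0(Z)$, which tends to zero almost surely as $\eps\downarrow0$. Hence $n\gamma(\tn)\to0$ in probability.

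Lemma~\ref{lem:main} now gives $2n\cE_n\le a_n^{-2}\sup_{\gamma(s)\le\eps}G_n^2(s)+o_{\Prob}(1)$ with probability tending to one. The upper bound argument of Appendix~\ref{app:asymp} therefore applies to $2n\cE_n$. Finally, if $\T_*=\{t_*\}$ and $\bar Z^+=Z^+$, the upper and lower quantile bounds agree for every $\delta$, which implies convergence in distribution. \qed

\end{document}
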